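# The Power and the Limit of Momentum Fusion in Cross-silo Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum and control variates are two standard remedies for client drift in federated learning (FL). We ask how far momentum can go. We consider convex $L$-smooth losses with gradient dissimilarity at most $G$ and a minimizer within distance $D$, under exact gradients and full participation. With enough local steps, FedAvg has error $O(GD/\sqrt R)$ after $R$ rounds, and control variates give $O(GD/R)$.

We call a deterministic method a *momentum method* if the server sees only client averages and each local iterate is a shared vector minus a combination of that round's local gradients, with nonnegative weights that never decrease. This covers server momentum, local momentum, and fusion of the two before, during or after local training. For $L\ge R^{3/2}G/D$ and in high dimension, we prove that the best such method lies strictly between the two rates. Every momentum method has worst-case error $\Omega_\varepsilon(GD/R^{5/6+\varepsilon})$, even with two clients and any number of local steps. Conversely, a new fusion schedule with sufficiently many local steps attains $O(GD/R^{1/2+c})$ for a very small absolute constant $c>0$.

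## 1 Introduction

In cross-silo FL, a few institutions train one model over a slow network. FedAvg (McMahan et al. 2017) saves communication by letting each client take many gradient steps between rounds. When the local losses differ, these steps pull the clients apart. This client drift limits how much local computation is useful.

One remedy is momentum. It can be kept at the server (Hsu, Qi, and Brown 2019) or at the clients (Yu, Jin, and Yang 2019). Xu and Huang (2022) coordinate the two in their DOMO method, which *fuses* the server momentum into local training so that clients are steered by the global direction. Their experiments favor fusion, but their convergence bound has the same order as that of local momentum alone. A competing remedy gives each client its own correction, called a control variate (Liang et al. 2019; Karimireddy et al. 2020a).

This leaves two questions. **Can momentum fusion improve the order of convergence over FedAvg** where drift is the bottleneck? And **can some way of coordinating momenta replace control variates**?

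We answer both for convex losses with exact gradients and full participation. The regime of interest is $L\ge R^{3/2}G/D$. There the rate $LD^2/R^2$ of accelerated gradient descent is no better than the rate $GD/\sqrt R$ of FedAvg, so local steps matter. Our contributions are as follows.

- We prove that every momentum method (Algorithm 1) has worst-case error $\Omega_\varepsilon(GD/R^{5/6+\varepsilon})$ in this regime, in sufficiently high dimension. The deterministic server rule, the fused vectors, the step sizes and the number of local steps are arbitrary. Control variates attain $GD/R$, so the gap is polynomial.
- We construct a momentum method, *tree fusion*, with error $O(GD/R^{1/2+c})$ for every $L$, given sufficiently many local steps. The exponent $1/2$ is therefore not a barrier for momentum.

The constant $c$ is very small, and tree fusion is not meant for practical use. We do not determine the exact optimal exponent.

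## 2 Background and Related Work

The problem is to minimize $f=\frac1K\sum_{k=1}^K f^{(k)}$ over $\mathbb R^d$, where client $k$ holds $f^{(k)}$.

**Basic notations:**

- Rounds: $R$. Local steps per round: at most $P$. Clients: $K$.
- A minimizer and the minimum: $x_*$ and $f_*$. The *error* of $x$ is $f(x)-f_*$.
- For $K$-tuples of vectors we use the averaged inner product $\langle a,b\rangle=\frac1K\sum_k\langle a^{(k)},b^{(k)}\rangle$.
- We split local models into their mean $x$ and their deviations $\delta$, and local gradients into their mean $g$ and their deviations $\gamma$.

**FedAvg.** Woodworth, Patel, and Srebro (2020) showed that local steps help under bounded gradient dissimilarity. For exact gradients, Patel et al. (2026) obtain $O(LD^2/(PR)+GD/\sqrt R)$. Their lower bound, applied with smoothness $G\sqrt R/D$, shows that the second term is tight for the last iterate of constant-step FedAvg.

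**Momentum-based.** Besides DOMO, both MimeLite (Karimireddy et al. 2020b) and FedCM (Xu et al. 2021) add server momentum to the local steps. Cheng et al. (2024) show that this removes the dissimilarity assumption from non-convex rates, which still depend on $L$. Khaled et al. (2025) prove that an accelerated server helps when all clients have the same distribution. We know of no earlier momentum method that improves on $GD/\sqrt R$ uniformly in $L$.

**Control Variates.** SCAFFOLD (Karimireddy et al. 2020a) and VRL-SGD (Liang et al. 2019) use client-specific corrections. Their communication benefits were established by Mishchenko et al. (2022) for a randomized variant, and by Tovmasyan et al. (2026) under Hessian similarity.

**Lower Bounds.** Algorithm-independent bounds (Woodworth, Patel, and Srebro 2020; Patel et al. 2024) also apply to control variates, so they cannot separate the two remedies. Wang (2026) characterizes the fixed-point bias of a fixed local update on quadratics. Charles and Rush (2022) show that the averaged local update need not be a gradient field. Devolder, Glineur, and Nesterov (2014) show that acceleration accumulates oracle errors. The last two works suggest an obstacle to momentum, but they give no round lower bound when the server can steer the local trajectories.

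## 3 Momentum Methods and New Tree Fusion

> **Algorithm 1: A momentum method.** In each of $R$ rounds:
>
> 1. **Server:** choose a number of steps, at most $P$, shared vectors $s_0,s_1,\dots\in\mathbb R^d$, and weights with $0\le h_{p,q}\le h_{p+1,q}$ for $q<p$.
> 2. **Client $k$:** for $p=0,1,\dots$, compute
> $$x^{(k)}_p=s_p-\sum_{q<p}h_{p,q}\,g^{(k)}_q,\qquad g^{(k)}_p=\nabla f^{(k)}(x^{(k)}_p).\tag{1}$$
> 3. **Server:** receive $\frac1K\sum_k g_p^{(k)}$ for every $p$.
>
> All choices, and the final output, are deterministic functions of what the server has received.

**Methods Covered.** Local heavy-ball momentum with step size $\eta$ and constant $\mu_l\ge0$ has $h_{p,q}=\eta(1+\mu_l+\dots+\mu_l^{p-q-1})$. Let $x_r$ be the server model, $m_r$ the server momentum and $\beta$ the fusion constant. The three placements of Xu and Huang (2022) are:

- post-momentum, $s_p=x_r$;
- pre-momentum (DOMO), $s_p=x_r-\eta\beta Pm_r$;
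- intra-momentum (DOMO-S), $s_p=x_r-\eta\beta p\,m_r$.

Averaging the local buffers instead of resetting them only changes $s_p$. FedCM, MimeLite with momentum, local Nesterov steps and adaptive server optimizers are also covered. Control variates, proximal local steps and local Adam are not.

**Motivation for Tree Fusion.** Long local training makes more progress, but its drift grows with its length. Fusion offers a way around this trade-off. By repeating earlier shared vectors, the server can return the clients to any earlier state and continue in a new direction. The trajectories of different rounds then form a tree. Drift depends only on the height of this tree, while progress can be collected from all its branches.

**Training Trees.** A *training tree* is a finite rooted tree whose edges, called segments, are real intervals. The segments are ordered so that each follows its parent, and one endpoint is designated as the *end*. The height of a point is its distance from the root.

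Each segment $I$ carries a continuous weight $w>0$ and continuous weights $\pi_q\ge0$, where $q$ ranges over endpoints of earlier segments. Put $\pi=\sum_q\pi_q$. The tree is *regular* if every segment satisfies
$$\max_I w\le2\min_I w,\qquad |I|\max_I\pi\le\min_I w.\tag{2}$$
Subdividing segments achieves and preserves (2).

Some segments are *marked*. The *mass* $F$ is the integral of $w$ over the marked segments, and $\mu$ is the probability measure with density $w/F$ on them.

We state the method in continuous local time and discretize it in Appendix B.4.

> **Algorithm 2: One epoch of tree fusion.**
>
> **Input:** a model $x(\mathrm{root})$, an integer $n$, and a regular tree with $\mu(I)\le1/n$ for all $I$. Set the server buffer to $v=0$.
>
> For each segment $I$ in order, use one round:
>
> 1. **Server:** starting from the mean model at the beginning of $I$, solve
> $$w\,s'+\sum_q\pi_q\,(s-x(q))+\frac{\mu(I)}{|I|}(s-v)=0\quad\text{on }I.\tag{3}$$
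> 2. **Client $k$:** start from $x(\mathrm{root})$ and follow $(x^{(k)})'=-\nabla f^{(k)}(x^{(k)})+s'$. Do this first along the ancestors of $I$, with their earlier signals $s'$, and then along $I$.
> 3. **Server:** record the mean model $x$ on $I$. Let $\bar x_I$ and $\bar g_I$ be the time averages of $x$ and $g$ on $I$. Set $v\leftarrow v-\frac{nF}{2}\mu(I)\bar g_I$.
>
> **Output:** $x^+=\frac12x(\mathrm{end})+\frac12\sum_I\mu(I)\bar x_I$.

The fused vector $s'$ is a linear combination of earlier server aggregates. Unlike in DOMO-S, it changes during the round.

## 4 Convergence Analysis

This section states the assumptions, the key lemmas and the two theorems. All proofs are in the appendices. Throughout, $L,G,D>0$.

**Assumption 1.** (Convexity and Smoothness) Each $f^{(k)}$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** (Bounded Dissimilarity) For all $x$, $\frac1K\sum_k\|\nabla f^{(k)}(x)-\nabla f(x)\|^2\le G^2$.

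**Assumption 3.** (Bounded Minimizer) $f$ has a minimizer with $\|x_*\|\le D$.

We first record the benchmark set by control variates. It follows from a standard primal–dual argument, and we do not claim it as new.

**Proposition 1.** (Control Variates) *Under Assumptions 1–3, run VRL-SGD with exact gradients from $0$, with step size $\eta\le1/L$ and $\eta P=D/G$. The average of its $R$ server models has error at most $GD/R$.*

The lower bound rests on a function whose local trajectories reveal only one new shared coordinate, however they are steered.

**Lemma 1.** (Hard Function) *Fix $\varepsilon\in(0,0.1]$. Let $T$ be a sufficiently large integer, $n=T^3$ and $\omega=T^{2\varepsilon}$. There are a Euclidean space $\mathcal Z$ and a convex, $T$-smooth, $\omega T$-Lipschitz function $\varphi$ on $\mathbb R^n\times\mathcal Z$ with the following properties.*

*(a) Its minimum is $-n\omega$, attained at $(-n\omega\mathbf 1,0)$.*

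*(b) If $x_i=0$ for some $i\le n/4$, then $\varphi(x,0)\ge-n\omega/2$.*

*(c) Run recursion (1) on $\varphi$ with all $s_p\in\mathrm{span}(e_1,\dots,e_{j-1})\times\{0\}$. Then all gradients lie in $\mathrm{span}(e_1,\dots,e_j)\times\mathcal Z$.*

**Why Drift Hides Information.** We start from the maximum of a chain of affine pieces, as in Nemirovski and Yudin (1983). Ordinarily, local steps lower the active piece and expose many later ones. We add private coordinates in which each step also lowers the later pieces by at least as much, up to a small error. This one-directional effect is possible because inner products between gradients at *different times* need not be symmetric in the piece indices. The private coordinates cancel in the client average, so the server never learns them.

**Theorem 1.** (Limit of Momentum) *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $K\ge2$, $R,P\ge1$ and $L\ge R^{3/2}G/D$, and let $d$ be sufficiently large in terms of $R,P,\varepsilon$. For every momentum method there are $G$-Lipschitz losses satisfying Assumptions 1–3 on which its output obeys*
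$$f(\hat x)-f_*\ge c_\varepsilon\,\frac{GD}{R^{5/6+\varepsilon}}.$$

For the upper bound, let $V$ be a Lipschitz function on a training tree. Let $\gamma$ be a bounded vector field on it, and let $\delta$ be continuous with $\delta'=-\gamma$. Consider the formal rules
$$\text{(D)}\quad V'\le-\|\gamma\|^2,\qquad\qquad\text{(C}_q)\quad V-V(q)\le\langle\gamma,\delta-\delta(q)\rangle.$$
They are the descent and convexity inequalities with the terms involving the mean model left out.

Let $\Lambda(V)$ be a linear combination of endpoint values. We say that the weights *certify* $\Lambda(V)\le B$ if, for all $V,\gamma,\delta$ as above,
$$\int\Big[wV'+\sum_q\pi_q(V-V(q))\Big]=\Lambda(V),\qquad\int\Big[-w\|\gamma\|^2+\sum_q\pi_q\langle\gamma,\delta-\delta(q)\rangle\Big]\le B.\tag{4}$$
In other words, we add the rules with nonnegative weights and then bound the right-hand side algebraically.

**Lemma 2.** (Short Trees with Large Mass) *There are absolute constants $b>1$, $N>b$ and $\kappa_1>0$ with the following property. For all integers $j\ge0$ and all $H>0$, some regular training tree has height at most $4H$, at most $N^{j+1}$ segments and mass $F\ge Hb^j$, and certifies*
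$$V(\mathrm{end})-V(\mathrm{root})\le-\kappa_1H\int\|\gamma\|^2d\mu.$$

**Lemma 3.** (Epoch Bound) *Under Assumptions 1–3, run Algorithm 2 on a subdivision of this tree. For an absolute constant $C_0$,*
$$2(f(x^+)-f_*)\le f(x(\mathrm{root}))-f_*+\frac{D^2}{nF}+C_0HG^2.$$

**Why Branching Helps.** A single path with $w=1$ has mass equal to its height. Balancing the last two terms would then give $GD/\sqrt n$. Lemma 2 makes $F/H$ a positive power of the number of segments, which improves the exponent.

**Theorem 2.** (Power of Fusion) *There are absolute constants $c,C>0$ with the following property. For all $L,G,D,R$ there is a momentum method, with finite $P$ depending only on these parameters, such that under Assumptions 1–3, for all $K$ and $d$,*
$$f(\hat x)-f_*\le C\,\frac{GD}{R^{1/2+c}}.$$

**Complexity.** Consider guarantees that hold for every $L$ and every dimension, with local computation unrestricted. For target error $\epsilon$, FedAvg uses $O((GD/\epsilon)^2)$ rounds and VRL-SGD uses $O(GD/\epsilon)$. The best momentum method needs at least $(GD/\epsilon)^{6/5-o(1)}$ rounds and at most $O((GD/\epsilon)^{2/(1+2c)})$.

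## 5 Conclusion

We studied deterministic momentum methods with averaged feedback on high-dimensional convex problems with exact gradients. For $L\ge R^{3/2}G/D$ and unrestricted local computation, their optimal exponent lies between $1/2+c$ and $5/6$. Fusion can thus improve the order of convergence over FedAvg, but no coordination of momenta within this class matches control variates.

The exact exponent remains open. Our results also do not decide whether a constant fused vector, as in DOMO-S, already beats $GD/\sqrt R$, or whether Theorem 1 extends to randomized servers.

## A Proof of Theorem 1

Asymptotic notation in A.1–A.3 refers to $T\to\infty$ and is uniform in everything except $\varepsilon$. We write $\mathrm i$ for the imaginary unit and use principal powers.

### A.1 The Hard Function

Set
$$\rho=1/\ln T,\qquad a=\tfrac13+\varepsilon,\qquad M=T^{3\varepsilon/2},\qquad\Gamma^2=T^{2+3\varepsilon}.$$
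The *levels* are the integers $l\ge0$ with $\tau_l:=Te^{-\rho l}\ge T^{-1/2}$. There are $O(\ln^2T)$ of them. Put $\lambda_l=\rho(T/\tau_l)^a$ and $d_l=T\tau_l^2\ge1$. Define
$$\kappa(y)=(1-\mathrm iy)^{-2}=\int_0^\infty\xi e^{-\xi}e^{\mathrm i\xi y}d\xi,$$
$$F_l(y)=(d_l+\mathrm iy)^{2/3}-(1+\mathrm iy)^{2/3}=c_0\int_0^\infty\frac{e^{-\xi}-e^{-d_l\xi}}{\xi^{5/3}}e^{-\mathrm i\xi y}d\xi,$$
where $c_0>0$ is an absolute constant. Both are Fourier transforms of nonnegative measures, so they are positive semidefinite kernels.

A *phase* is a multiple of $1/T$ in $[0,T]$. Products and real parts preserve positive semidefiniteness. Hence there are real vectors $u_l(i,\nu)$, indexed by $1\le i\le n$ and by phases $\nu$, with
$$\langle u_l(i,\nu),u_l(i',\nu')\rangle=\lambda_l\,\mathrm{Re}\Big[F_l(i-i')\,\kappa\Big(\frac{\nu-\nu'}{\tau_l}\Big)\Big].\tag{5}$$
Using $\lambda_l\le\rho M(T/\tau_l)^{1/3}$, we obtain
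$$\|u_l(i,\nu)\|^2\le MT\tau_l,\qquad\lambda_l\tau_ld_l^{-1/3}\le M,\qquad\sum_l\lambda_l=O(M\sqrt T).\tag{6}$$

The space $\mathcal Z$ holds a vector $z_l$ and a scalar *clock* $c_l$ for each level. For an index $i$ and a tuple of phases $\nu=(\nu_l)$, define the affine *piece*
$$\psi_{i,\nu}=x_i-\omega i+\sum_l\Big[\langle u_l(i,\nu_l),z_l\rangle-\Gamma\Big(1-\frac{\rho\nu_l}T\Big)c_l-\frac{\rho\Gamma^2\nu_l^2}{2T}\Big].\tag{7}$$
Let $\psi$ be the maximum of all pieces and the constant $-n\omega$. By (6), $\psi$ is $\omega T$-Lipschitz for large $T$. Let
$$\varphi(X)=\min_Y\Big\{\psi(Y)+\frac T2\|X-Y\|^2\Big\}$$
be its Moreau envelope. Then $\varphi$ is convex, $T$-smooth and $\omega T$-Lipschitz. It has the same minimum and minimizers as $\psi$, and it satisfies $\varphi\ge\psi-\omega^2T/2$ and
$$\nabla\varphi(X)\in\partial\psi\big(X-\nabla\varphi(X)/T\big).\tag{8}$$

At $(-n\omega\mathbf1,0)$ all pieces lie below $-n\omega$, which proves (a). For (b), the piece with index $i$ and zero phases gives $\varphi(x,0)\ge-n\omega/4-\omega^2T/2\ge-n\omega/2$.

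### A.2 Timing Bound

Consider a run as in (c), with iterates $X_p$ and gradients $g_p$. Put $\hat X_p=X_p-g_p/T$. A piece is *active at step $p$* if it attains $\psi(\hat X_p)$.

By (8), $g_q=\theta_q\,\mathbb E_q\nabla\psi_{i',\nu'}$, where $\theta_q\in[0,1]$ and $\mathbb E_q$ averages over pieces $(i',\nu')$ active at step $q$. Terms with $\theta_q=0$ are omitted below. Define
$$\hat h_{p,q}=h_{p,q}\theta_q\ \ (q<p),\qquad\hat h_{p,p}=\theta_p/T,\qquad t_p=\sum_{q<p}\hat h_{p,q}.$$
Then $t_p$ is nondecreasing, and
$$\hat X_p=s_p-\sum_{q\le p}\hat h_{p,q}\,\mathbb E_q\nabla\psi_{i',\nu'}.\tag{9}$$

Recent steps have small total weight. Given $t\ge0$, let $q_0$ be the first step with $t_p-t_{q_0}\le t$. The weights never decrease, so the steps before $q_0$ contribute at least $t_{q_0}$ to $t_p$. Therefore
$$\sum_{q\le p:\ t_p-t_q\le t}\hat h_{p,q}\le t+1/T.\tag{10}$$
Integrating (10) against $2\tau^{-1}(1+t/\tau)^{-3}dt$ gives, for $\tau\ge1/T$,
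$$\sum_{q\le p}\hat h_{p,q}\Big(1+\frac{t_p-t_q}\tau\Big)^{-2}\le2\tau.\tag{11}$$

Let $r_{l,p}$ be the value of $c_l/\Gamma$ at $\hat X_p$. Every piece has clock slope between $-\Gamma$ and $-(1-\rho)\Gamma$. So $(1-\rho)t_p\le r_{l,p}\le t_p+1/T$. Using monotonicity of the weights again, for $q\le p$,
$$(1-\rho)(t_p-t_q)-1/T\le r_{l,p}-r_{l,q}\le t_p-t_q+1/T.\tag{12}$$

We claim that if $t_p\le\rho T$, every piece active at step $p$ satisfies
$$|\nu_l-r_{l,p}|\le\rho\tau_l\quad\text{for all }l.\tag{13}$$

We argue by induction on $p$. Fix $l$ and any phase $\nu_l$, and put $y=|\nu_l-r_{l,p}|/\tau_l$. For a piece $(i',\nu')$ active at step $q\le p$, put $\xi=(\nu_l-\nu_l')/\tau_l$. Then
$$t_p-t_q\le2\tau_l(|\xi|+y+2).$$
This is trivial for $q=p$. For $q<p$ it follows from (12) and the induction hypothesis. Hence $1+(t_p-t_q)/((y+2)\tau_l)\le3+|\xi|$. Since $|\kappa(\xi)|\le10(3+|\xi|)^{-2}$, inequality (11) gives
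$$\sum_{q\le p}\hat h_{p,q}\,\mathbb E_q\Big|\kappa\Big(\frac{\nu_l-\nu'_l}{\tau_l}\Big)\Big|\le20(y+2)\tau_l.\tag{14}$$

At $\hat X_p$, the $l$-th bracket in (7) equals
$$\langle u_l(i,\nu_l),z_l\rangle-\frac{\rho\Gamma^2\tau_l^2}{2T}y^2$$
plus a term independent of $\nu_l$. By (5), (6), (9), (14) and $|F_l|\le F_l(0)$, the inner product is at most $20MT\tau_l^2(y+2)$ in absolute value.

An active piece maximizes each bracket over its phase. Compare it with the phase nearest to $r_{l,p}$, whose value of $y$ is at most $T^{-1/2}$. The active phase then satisfies
$$y^2\le\frac1T+\frac{40MT^2}{\rho\Gamma^2}(y+5)=\frac1T+\frac{40\ln T}{M}(y+5).$$
For large $T$ this forces $y\le\rho$, which proves (13).

### A.3 Priority Bound (Lemma 1)

We prove by induction on $p$ that no piece with index $m>j$ is active. This gives (c). Suppose that such a piece $(m,\nu)$ is active at step $p$. By (9), at $\hat X_p$ we have
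$$x_m\le0,\qquad-x_j=\sum_{q\le p}\hat h_{p,q}\,\mathbb E_q\mathbf 1_{i'=j}.$$

**Late steps.** Suppose $t_p>\rho T$. All clock terms in (7) are nonpositive. Keeping one of them and using (6), we get
$$\psi_{m,\nu}(\hat X_p)\le O(MT^2\ln^2T)\,t_p-(1-\rho)^2\Gamma^2t_p\le-\tfrac12\Gamma^2t_p<-n\omega.$$
So the piece is not active.

**Early steps.** Suppose $t_p\le\rho T$. We compare the piece with $(j,\nu)$. For a piece $(i',\nu')$ active at step $q$, write
$$\kappa_l=\kappa\Big(\frac{\nu_l-\nu_l'}{\tau_l}\Big),\qquad Z=\sum_l\lambda_l\kappa_l,\qquad Q(y)=\sum_l\lambda_l\mathrm{Re}[F_l(y)\kappa_l].$$
Equations (5), (7) and (9) give
$$(\psi_{m,\nu}-\psi_{j,\nu})(\hat X_p)\le-\omega(m-j)+\sum_{q\le p}\hat h_{p,q}\,\mathbb E_q\Big[\mathbf1_{i'=j}-\int_{j-i'}^{m-i'}Q'(y)\,dy\Big].\tag{15}$$

First consider steps with $t_p-t_q\le T^{-1/2}/\rho$, including $q=p$. We have $|F_l'|\le2$ on the real line. By (6) and (10), these steps contribute at most $(m-j)\,O(M\ln T)$ to the sum.

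Now fix any other step and put $t=t_p-t_q\in[T^{-1/2}/\rho,\rho T]$. By induction, $i'\le j$. With $y_l=t/\tau_l$, bounds (12) and (13) give
$$(\nu_l-\nu_l')/\tau_l=y_l+O(\rho)(1+y_l),\qquad\text{so}\qquad\kappa_l=(1+O(\rho))\,\kappa(y_l).$$
The numbers $\ln y_l$ form a progression with step $\rho$, starting at or below $\ln\rho$ and reaching at least $-\ln\rho-\rho$. The function $s\mapsto e^{as}\kappa(e^s)$ and its derivative decay exponentially in both directions. Riemann summation therefore gives, uniformly in $t$,
$$(t/T)^aZ=\rho\sum_ly_l^a\kappa_l=\int_0^\infty\frac{y^{a-1}dy}{(1-\mathrm iy)^2}+o(1)=e^{\mathrm i\pi a/2}\int_0^\infty\frac{y^{a-1}dy}{(1+y)^2}+o(1).\tag{16}$$
The last equality rotates the contour to the positive imaginary axis. Thus $\arg Z=\pi/6+\pi\varepsilon/2+o(1)$ and $|Z|=\Omega(\rho^{-a})\to\infty$.

Differentiating $F_l$ shows that
$$Q'(y)\ge\tfrac23\mathrm{Re}\big[-\mathrm i(1+\mathrm iy)^{-1/3}Z\big]-\sum_l\lambda_ld_l^{-1/3}|\kappa_l|.\tag{17}$$
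For $y\ge0$, the argument of $-\mathrm i(1+\mathrm iy)^{-1/3}$ lies in $(-2\pi/3,-\pi/2]$. Its product with $Z$ therefore has argument in $[-\pi/2+\pi\varepsilon/4,\,0]$. So for large $T$, the first term of (17) is nonnegative for all $y\ge0$ and at least $1$ on $[0,1]$. Its integral in (15) is then at least $\mathbf 1_{i'=j}$.

By (6), (13) and (14), the second term of (17) contributes at most
$$(m-j)\sum_l60\,\lambda_ld_l^{-1/3}\tau_l=(m-j)\,O(M\ln^2T).$$
Since $M\ln^2T=o(\omega)$, the right side of (15) is negative. This contradicts activity of $(m,\nu)$ and proves Lemma 1. ∎

### A.4 Main Proof

We may assume $\varepsilon\le0.1$. Take the smallest $T$ allowed by Lemma 1 with $n=T^3\ge8R$, so that $n=O_\varepsilon(R)$.

Let $U:\mathbb R^n\to\mathbb R^d$ and $Z_1,Z_2:\mathcal Z\to\mathbb R^d$ be isometric embeddings with mutually orthogonal ranges. Define
$$Z^{(k)}=\cos\tfrac{2\pi k}K\,Z_1+\sin\tfrac{2\pi k}K\,Z_2,\qquad f^{(k)}(x)=\varphi\big(U^\top x,\ Z^{(k)\top}x\big).$$
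Each $Z^{(k)}$ is an isometric embedding, and $\sum_kZ^{(k)}=0$.

Suppose the shared vectors of a round are orthogonal to the ranges of $Z_1$ and $Z_2$. Then all clients perform the same run on $\varphi$, with shared vectors $(U^\top s_p,0)$. If that run has gradients $(g_p^x,g_p^z)$, client $k$ has gradients $Ug_p^x+Z^{(k)}g_p^z$. The server receives only $Ug_p^x$.

We choose the embeddings by the resisting-oracle argument of Nemirovski and Yudin (1983). After the server announces round $r$, choose column $U_r$ orthogonal to the earlier columns and to all shared vectors announced so far. Answer by running (1) on $\varphi$ with shared vectors
$$(\langle U_1,s_p\rangle,\dots,\langle U_{r-1},s_p\rangle,0,\dots,0).$$
By (c), the answers involve only $U_1,\dots,U_r$.

After the output $\hat x$ is announced, choose the remaining columns of $U,Z_1,Z_2$ orthogonal to $\hat x$, to all shared vectors and to the earlier columns. This is possible if $d\ge n+2\dim\mathcal Z+RP+1$. All answers are correct for the resulting losses. By (a), $f$ has a minimizer of norm $\omega n^{3/2}$. By (b) with $i=R+1$, the error of $\hat x$ is at least $n\omega/2$.

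Finally, the class of momentum methods is invariant under rescaling of models and losses. So we may use the losses $Bf^{(k)}(x/A)$, where
$$A=\frac D{\omega n^{3/2}},\qquad B=\frac{GA}{\omega T}\Big(\frac Rn\Big)^{3/2}.$$
They are $G$-Lipschitz, which implies Assumption 2. Their smoothness is at most $BT/A^2=R^{3/2}G/D\le L$, and their average has a minimizer of norm $D$. The error is at least
$$\frac{Bn\omega}2=\Big(\frac Rn\Big)^{3/2}\frac{GD}{2n^{5/6+2\varepsilon/3}}\ge c_\varepsilon\frac{GD}{R^{5/6+\varepsilon}}.\qquad∎$$

## B Proof of Theorem 2

### B.1 Branches and a Change of Variables

The tree is built recursively from *branches*. A branch of size $H$ is a training tree with root $o$, end $e$ at height $3H$, and no higher points. Its weights may also refer to one earlier outside point $z$, called its *target*. Put
$$\chi_0=\frac{\delta(o)-\delta(z)}{4H},\qquad\chi_1=\frac{\delta(e)-\delta(z)}H,\qquad J=\int\|\gamma-\chi_0\|^2d\mu.$$
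For a small absolute constant $\kappa_0\in(0,\frac12]$, a branch is *good* if it certifies
$$\frac{V(e)-V(z)}H-\frac{V(o)-V(z)}{4H}\le\frac{\|\chi_1\|^2-\|\chi_0\|^2}2-0.6\|\chi_1-\chi_0\|^2-\kappa_0J.\tag{18}$$

A good branch can be resized. Multiply lengths by $\lambda$, divide $w$ by $\lambda$ and divide each $\pi_q$ by $\lambda^2$. This preserves (18), regularity and mass.

We will use the following consequence of Young's inequality:
$$\tfrac12\|y+y'\|^2-0.6\|y\|^2\le3\|y'\|^2.\tag{19}$$

At a point of height $t$ in the branch, define
$$u=4H-t,\qquad W=\frac{V-V(z)}u,\qquad\psi=\frac{\delta-\delta(z)}u,\qquad E=W-\tfrac12\|\psi\|^2.$$
Call the path from $o$ to $e$ the *spine*. Parametrize it by $\sigma=\ln(4H/u)\in[0,S]$, where $S=\ln4$. Put $\tilde\gamma=\gamma-\psi$ and $\mathcal N=\int_0^S\|\tilde\gamma\|^2d\sigma$. Inequality (18) becomes
$$E(S)-E(0)\le-0.6\|\psi(S)-\psi(0)\|^2-\kappa_0J.\tag{20}$$

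We have $d\psi/d\sigma=-\tilde\gamma$ and $dW/d\sigma=V'+W$, where $V'=dV/dt$. Rule (C$_z$) divided by $u$ reads $W\le\langle\gamma,\psi\rangle$. Adding (D) gives
$$\frac{dE}{d\sigma}\le-\|\tilde\gamma\|^2.\tag{21}$$

Let $q$ be an earlier endpoint with $u_q\ge u$. Add $(u_q-u)/u$ times (C$_z$) to (C$_q$), and divide by $u_q$. This gives $W-W_q\le\langle\gamma,\psi-\psi_q\rangle$, or equivalently
$$E-E_q\le\langle\tilde\gamma,\psi-\psi_q\rangle+\tfrac12\|\psi-\psi_q\|^2.\tag{22}$$
Both (21) and (22) are nonnegative combinations of the original rules.

**The initial branch.** Take the spine alone, mark it, and integrate (21). Then $w=1/u$, the mass is $S$, and $E(S)-E(0)\le-\mathcal N$. By Cauchy–Schwarz,
$$\|\psi(\sigma)-\psi(0)\|^2\le S\mathcal N,\qquad J\le(2/S+2S)\mathcal N\le5\mathcal N.$$
Since $0.6S<0.84$, this branch is good whenever $\kappa_0\le0.03$.

### B.2 Increasing the Mass (Lemma 2)

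Given a good branch, we attach copies of it to a new spine so that the mass grows by a fixed factor. Set $m=40$. Divide $[0,S]$ into cells of length $\ell$, where $S/\ell$ is a sufficiently large power of two. Write $E_i,\psi_i,u_i$ for the values at $i\ell$. Let $\gamma_i$ be the mean of $\tilde\gamma$ on the cell $[i\ell,(i+1)\ell]$.

**One child.** For each $m\le i<S/\ell$, attach a copy of the given branch with root at $(i-m)\ell$, target at $i\ell$ and size $H'=(u_{i-m}-u_i)/4$. It is explored after the spine reaches $i\ell$ and before the spine continues. Its end $q$ has $u_q=u_i+H'$. Put
$$\alpha=\frac{4H'}{u_{i-m}},\qquad\beta=\frac{H'}{u_q},\qquad y_0=\frac{\psi_{i-m}-\psi_i}\alpha,\qquad y_1=\frac{\psi_q-\psi_i}\beta.$$
The numbers $\alpha$ and $\beta$ do not depend on $i$. As $\ell\to0$, we have $\alpha\sim m\ell$ and $\beta\sim m\ell/4$.

The child has $\chi_0=\psi_i+y_0$ and $\chi_1=\psi_i+y_1$. The left side of its inequality (18) equals $(W_q-W_i)/\beta+(W_i-W_{i-m})/\alpha$. Substituting $W=E+\frac12\|\psi\|^2$ gives
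$$\frac{E_q-E_i}\beta+\frac{E_i-E_{i-m}}\alpha\le\frac{1-\beta}2\|y_1\|^2-\frac{1-\alpha}2\|y_0\|^2-0.6\|y_1-y_0\|^2-\kappa_0J_i,\tag{23}$$
where $J_i$ is the child's value of $J$.

Next, average (22) over cell $i$ with weight proportional to $e^{-\sigma}$. Its right side times $e^{-\sigma}$ is the derivative of $-\frac12e^{-\sigma}\|\psi-\psi_q\|^2$. Also, (21) gives $E_{i+1}\le E(\sigma)$ on the cell. Since $\psi_q-\psi_{i+1}=\beta y_1+\ell\gamma_i$, we obtain
$$\frac{E_{i+1}-E_q}\beta\le\frac{\|\beta y_1\|^2-e^{-\ell}\|\beta y_1+\ell\gamma_i\|^2}{2\beta(1-e^{-\ell})}\le\frac\beta2\|y_1\|^2-\langle y_1,\zeta\rangle,\qquad\zeta=\frac{\ell\gamma_i}{e^\ell-1}.$$
Add this to (23), and apply (19) with $y=y_1-y_0$ and $y'=y_0-\zeta$:
$$\frac{E_{i+1}-E_i}\beta+\frac{E_i-E_{i-m}}\alpha\le3\|y_0-\zeta\|^2-\tfrac12\|\zeta\|^2-\frac{1-\alpha}2\|y_0\|^2-\kappa_0J_i.$$

Let $a_i$ be the mean of $\gamma_{i-m},\dots,\gamma_{i-1}$, so that $y_0=(m\ell/\alpha)a_i$. As $\ell\to0$, the coefficients of the quadratic form on the right tend to those of
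$$3\|a_i-\gamma_i\|^2-\tfrac12\|\gamma_i\|^2-\tfrac12\|a_i\|^2\le53\|a_i-\gamma_i\|^2-0.995\|\gamma_i\|^2.$$
Here we used $\|a_i\|^2\ge0.99\|\gamma_i\|^2-99\|a_i-\gamma_i\|^2$. Hence, for small $\ell$,
$$\frac{E_{i+1}-E_i}\beta+\frac{E_i-E_{i-m}}\alpha\le60\|a_i-\gamma_i\|^2-0.99\|\gamma_i\|^2-\kappa_0J_i.\tag{24}$$

**One scale.** Sum (24) over $i$ with multiplier $\frac34\ell$. For small $\ell$, the children's multipliers add up to
$$\tfrac34(S-m\ell)\ge1.03.\tag{25}$$
Each increment $E_{i+1}-E_i$ receives total coefficient at most $\frac34\ell(1/\beta+m/\alpha)$. This tends to $0.825$, so it is at most $0.83$ for small $\ell$. Complete every coefficient to $1$ using (21). The result is
$$E(S)-E(0)\le-0.17\mathcal N-0.74\,\ell\sum_{i\ge m}\|\gamma_i\|^2+45\,O_\ell-\kappa_0\sum_{i\ge m}\tfrac34\ell J_i,$$
where $O_\ell=\ell\sum_{i\ge m}\|a_i-\gamma_i\|^2$.

We have $\mathcal N\ge\ell\sum_i\|\gamma_i\|^2$ and $\psi(0)-\psi(S)=\ell\sum_i\gamma_i$. Weighted Cauchy–Schwarz therefore gives, for small $\ell$,
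$$0.15\mathcal N+0.74\,\ell\sum_{i\ge m}\|\gamma_i\|^2\ge\frac{\|\psi(S)-\psi(0)\|^2}{S/0.89+m\ell/0.15}\ge0.6\|\psi(S)-\psi(0)\|^2.$$
Consequently,
$$E(S)-E(0)\le-0.6\|\psi(S)-\psi(0)\|^2-0.02\mathcal N+45\,O_\ell-\kappa_0\sum_{i\ge m}\tfrac34\ell J_i.\tag{26}$$

**Many scales.** The oscillation $O_\ell$ cannot be large at every scale. We show that, summing over dyadic scales,
$$\sum_\ell O_\ell\le34m^2\mathcal N.\tag{27}$$
Let $\phi_{\ell,i}$ be the indicator of cell $i+1$ minus that of cell $i$, divided by $\sqrt{2\ell}$. By Cauchy–Schwarz,
$$O_\ell\le m^2\ell\sum_i\|\gamma_{i+1}-\gamma_i\|^2=2m^2\sum_i\Big\|\int\phi_{\ell,i}\tilde\gamma\,d\sigma\Big\|^2.$$

Consider the Gram matrix of all the $\phi_{\ell,i}$. Within one scale, its absolute row sums are at most $2$. For scales $\ell'<\ell$, an entry vanishes unless the coarser function jumps at the center of the finer one. In that case its absolute value is at most $\sqrt{\ell'/\ell}$. Each row has at most three such entries for each other scale.

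All absolute row sums are thus at most $2+6\sum_{k\ge1}2^{-k/2}<17$. This bounds the operator norm of the Gram matrix and proves (27).

Choose an integer $M\ge4500\cdot34m^2$. Attach the children for $M$ consecutive, sufficiently small dyadic scales to the same spine, and average the inequalities (26). Let $c_\iota$ be the resulting multiplier of child $\iota$. By (27),
$$E(S)-E(0)\le-0.6\|\psi(S)-\psi(0)\|^2-0.01\mathcal N-\kappa_0\sum_\iota c_\iota J_\iota.\tag{28}$$

**Closing the induction.** Keep the children's marks and leave the new spine unmarked. The mass is multiplied by $b=\sum_\iota c_\iota$, which is at least $1.03$ by (25). The new measure is $\mu=\sum_\iota(c_\iota/b)\mu_\iota$.

Write $\chi_\iota$ for the vector $\chi_0$ of child $\iota$. Young's inequality gives
$$J\le\sum_\iota\frac{c_\iota}b\big(1.03J_\iota+35\|\chi_\iota-\psi(0)\|^2\big)\le\sum_\iota c_\iota J_\iota+C_1\mathcal N$$
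for an absolute constant $C_1$. The last step uses $\chi_\iota=\psi_i+(m\ell/\alpha)a_i$, together with $\|\psi_i-\psi(0)\|^2\le S\mathcal N$ and $\ell\sum_i\|a_i\|^2\le\mathcal N$.

Fix $\kappa_0=\min\{0.03,\,0.01/C_1\}$. Then (28) implies (20), so the new branch is good.

The number of children is an absolute constant. The weights on the new spine are piecewise continuous, satisfy $w\ge0.17/u$, and do not depend on the recursion depth. A fixed subdivision therefore makes the spine regular. After $j$ steps we have a good regular branch of mass $Sb^j$ with fewer than $N^{j+1}$ segments, for an absolute constant $N>b$.

**The whole tree.** First explore one unmarked segment of length $4H$ from the root $o$ to a point $z$, with $w=3/4$. It certifies
$$\tfrac34(V(z)-V(o))\le-3H\|\chi_0\|^2.$$
Then explore the good branch with root $o$ and target $z$, with its weights multiplied by $H$. Adding the two inequalities and using (19), we get
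$$V(e)-V(o)\le-H\big(\tfrac12\|\chi_0\|^2+\kappa_0J\big)\le-\frac{\kappa_0H}2\int\|\gamma\|^2d\mu.$$
The mass is $HSb^j\ge Hb^j$. This proves Lemma 2 with $\kappa_1=\kappa_0/2$. ∎

### B.3 Epoch Bound (Lemma 3)

The buffer $v$ plays the same role as in accelerated methods (Nesterov 2005). Choosing the update to cancel the cross terms of a certificate follows the approach of Drori and Taylor (2020).

Let $V=\frac1K\sum_kf^{(k)}(x+\delta^{(k)})$ along the tree. The shared signal does not act on the deviations, so
$$\delta'=-\gamma,\qquad x'=s'-g,\qquad V'=-\|\gamma\|^2-\|g\|^2+\langle g,s'\rangle.$$
Put $\xi(x)=(\nabla f^{(k)}(x)-\nabla f(x))_k$, so that $\|\xi(x)\|\le G$. Convexity and monotonicity of the gradients give
$$V\ge f(x)+\langle\xi(x),\delta\rangle,\qquad\langle\gamma,\delta\rangle\ge\langle\xi(x),\delta\rangle.\tag{29}$$
The second inequality shows that $(\frac12\|\delta\|^2)'\le G\|\delta\|$. Since $\delta$ vanishes at the root and the height is at most $4H$,
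$$\|\delta\|\le4HG,\qquad f(x)\le V+4HG^2.\tag{30}$$

On a segment $I$, put $a=\mu(I)/|I|$. Let $y$ be the integral of $g$ from the beginning of $I$, so that $x=s-y$. Convexity gives
$$V-V(q)\le\langle g,x-x(q)\rangle+\langle\gamma,\delta-\delta(q)\rangle,\qquad V-f_*\le\langle g,x-x_*\rangle+\langle\gamma,\delta\rangle.$$
Add these with weights $\pi_q$ and $a$ to $w$ times the identity for $V'$. By (3), the terms containing $g$ reduce to
$$-w\|g\|^2-\pi\langle g,y\rangle-a\langle g,y\rangle+a\langle g,v-x_*\rangle.\tag{31}$$

We integrate (31) over $I$. The third term has a nonpositive integral, because $a$ is constant and $y'=g$. By (2), the second term contributes at most
$$\tfrac12\max_I\pi\Big(\int_I\|g\|\Big)^2\le\tfrac12\int_Iw\|g\|^2.$$
Let $v^+$ be the updated buffer. The fourth term contributes
$$\frac{\|v-x_*\|^2-\|v^+-x_*\|^2}{nF}+\frac{nF}4\mu(I)^2\|\bar g_I\|^2.$$
We have $\mu(I)\le1/n$ and $\mu(I)\le2|I|\min_Iw/F$. So the last summand is also at most $\frac12\int_Iw\|g\|^2$.

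The integrals of (31) therefore telescope over the segments, and their sum is at most $D^2/(nF)$. For the remaining terms, (4) and Lemma 2 give
$$V(\mathrm{end})-V(\mathrm{root})+\int a(V-f_*)\le\frac{D^2}{nF}-\kappa_1H\int\|\gamma\|^2d\mu+\int a\langle\gamma,\delta\rangle.$$

By (2), $a$ is at most twice the density of $\mu$. With (30), this yields
$$\int a\langle\gamma,\delta\rangle\le8HG\int\|\gamma\|\,d\mu\le\kappa_1H\int\|\gamma\|^2d\mu+\frac{16HG^2}{\kappa_1}.$$
Finally, $\int a=1$ and $V(\mathrm{root})=f(x(\mathrm{root}))$. Bound (30) and Jensen's inequality prove the lemma with $C_0=8+16/\kappa_1$. ∎

### B.4 Main Proof

Begin with one round of FedAvg with $\eta\le1/L$ and total local step length $D/G$. This is also the first round of VRL-SGD, so its error is at most $GD$ by Proposition 1. That suffices when $R$ is below an absolute constant.

For larger $R$, set $n=\lfloor(R-1)/(2\lceil\log_2R\rceil)\rfloor$. Let $j$ be the largest integer with $N^{j+1}\le n$, and set $H=D/(G\sqrt{nb^j})$. Subdivide the tree of Lemma 2 so that $\mu(I)\le1/n$ for every segment. This leaves at most $2n$ segments.

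Run $\lceil\log_2R\rceil$ epochs, each starting from the previous output. This uses at most $R$ rounds in total. By Lemma 3, the final error is at most
$$\frac{GD}R+\frac{D^2}{nHb^j}+C_0HG^2=\frac{GD}R+\frac{(1+C_0)GD}{\sqrt{nb^j}}.$$
We have $b^j\ge(n/N^2)^{\ln b/\ln N}$ and $n=\Omega(R/\log R)$. The error is thus $O(GD/R^{1/2+c})$ with $c=\ln b/(4\ln N)$.

It remains to discretize. Fix a mesh on the tree and replace each local flow by explicit Euler steps, adding the increments of $s$. Let the server use the piecewise linear interpolation of the mean iterates. Every round now has the form (1), with $h_{p,q}$ equal to the length of step $q$. The signal (3) depends only on earlier rounds, so this is a momentum method.

The local vector fields are $L$-Lipschitz. Their averaged norm at the origin is at most $LD+G$. The server applies fixed bounded linear maps to the mean paths. By Grönwall's inequality and induction over the finitely many rounds, all iterates are bounded in terms of $R,L,G,D$. By the same argument, the output converges to the continuous-time output as the mesh tends to zero, uniformly over $K$, $d$ and the losses.

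By smoothness, a mesh depending only on $R,L,G,D$ changes the error by at most $GD/R$. This completes the proof. ∎

## C Proof of Proposition 1

The argument follows the primal–dual pattern of Chambolle and Pock (2011) and Mishchenko et al. (2022). Put $\lambda=\eta P$.

In round $r$ of VRL-SGD, client $k$ starts from $x_{r-1}$. It takes $P$ gradient steps on $f^{(k)}+\langle c^{(k)}_{r-1},\cdot\rangle$ and ends at $x_r+\delta_r^{(k)}$, where $x_r$ is the mean. The corrections are $c_0=0$ and $c_r=c_{r-1}+\delta_r/\lambda$, so they have mean zero.

Gradient descent with $\eta\le1/L$ on a convex $L$-smooth function $\phi$ decreases its value and satisfies
$$2\eta\,(\phi(y_{p+1})-\phi(x_*))\le\|y_p-x_*\|^2-\|y_{p+1}-x_*\|^2.$$
Sum over the steps and average over the clients. With $V_r=\frac1K\sum_kf^{(k)}(x_r+\delta_r^{(k)})$, this gives
$$V_r-f_*+\langle c_{r-1},\delta_r\rangle\le\frac{\|x_{r-1}-x_*\|^2-\|x_r-x_*\|^2-\|\delta_r\|^2}{2\lambda}.$$
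For any tuple $\bar c$,
$$\langle\bar c-c_{r-1},\delta_r\rangle=\frac\lambda2\big(\|\bar c-c_{r-1}\|^2-\|\bar c-c_r\|^2\big)+\frac{\|\delta_r\|^2}{2\lambda}.$$
Adding the last two displays and averaging over the rounds, we obtain
$$\frac1R\sum_{r=1}^R\big(V_r+\langle\bar c,\delta_r\rangle\big)-f_*\le\frac{D^2/\lambda+\lambda\|\bar c\|^2}{2R}.$$

Let $\hat x=\frac1R\sum_rx_r$ and choose $\bar c=-\xi(\hat x)$. By Jensen's inequality and the first inequality of (29), the left side is at least $f(\hat x)-f_*$. With $\lambda=D/G$, the right side is at most $GD/R$. ∎
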